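\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ob}{\mathit{ob}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\renewcommand{\phi}{\varphi}

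\title{Reasoning about Evidence in the Long Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Pucella's logic of evidence looks only a bounded number of
observations ahead. We add ``eventually'' and ``always'', applied to closed
formulas, and ask for the probability that a formula holds when the
observations come from a finite Markov chain and all the given probabilities
are rational. Our central result characterizes, unconditionally, the polynomial
conditions on the accumulated evidence that hold infinitely often. It yields an
algorithm that approximates the probability of every formula, for any finite
number of hypotheses. For a strongly connected chain, the algorithm also
decides whether a formula almost surely holds infinitely often. Its answers are
always correct. It halts on all inputs if Schanuel's conjecture is true, and
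unconditionally when the likelihood ratios are powers of a single rational
number. In contrast, it is undecidable whether the probability of a formula is
exactly 0, and adding ``until'' makes even approximation impossible.
\end{abstract}

\section{Introduction}

A die is rolled over and over. An observer is sure that it is loaded, with one
face twice as likely as each of the others, but she does not know which face.
In fact the die is fair. How often will her evidence be evenly divided between
``the heavy face is odd'' and ``the heavy face is even''? If the die has four
faces, then with probability 1 this happens infinitely often. If it has six,
then with probability 1 it happens only finitely often.

Suppose instead that she has just two hypotheses about the six-sided die, which
give the faces probabilities proportional to $(2,1,3,1,5,1)$ and to
$(1,2,1,3,1,5)$. Again the evidence is evenly divided only finitely often. But
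if 5 is replaced by 6 in both hypotheses, it is evenly divided infinitely
often. So the long-run behavior of evidence depends both on dimension and on
the arithmetic of the likelihoods. Is there a general method for answering such
questions?

Halpern and Pucella (2006) gave a logic for reasoning about weight of evidence.
One of their aims was to specify and verify systems that accumulate evidence,
such as an intrusion detector. Their dynamic logic has polynomial inequalities,
quantifiers over the reals, and a next-time operator. The requirements that one
would place on a detector, however, concern its whole future: it should never
reach a certain state of belief, or its verdict should eventually stop
changing. To verify such a requirement we must find its probability.

This is easy when the posterior converges to a point near which the requirement
has a constant truth value. But the posterior need not converge if all the
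hypotheses are wrong (Berk, 1966). Even if one of them is right, a requirement
may compare several wrong ones that fit the data equally well. A polynomial
condition on the posterior is a condition on the signs of sums such as
$2^x3^y+5^z-7^{x+z}-1$, where $x$, $y$, and $z$ count observations. No
algorithm is known for deciding whether a system of such conditions has a
solution. The general finiteness theorems for the corresponding equations do
not bound their solutions (Evertse \& Gy\H{o}ry, 2015).

We show that the probabilities can be found without solving these systems in
general. The central result, Theorem~\ref{t:char}, describes exactly which
patterns of signs a random walk produces infinitely often. It holds in every
dimension and uses no conjecture. We derive from it an algorithm that
approximates the probability of any formula built from closed formulas of the
Halpern--Pucella logic with Boolean connectives, ``next'', ``eventually'', and
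``always''. The observations may come from any finite Markov chain, provided
that all the data are rational. The algorithm never gives a wrong answer. We
prove that it halts when the likelihood ratios are powers of one rational
number. For general rational likelihoods, we prove termination only under
Schanuel's conjecture, and we show that removing this assumption would give a
test for singularity of matrices of logarithms.

The closest earlier work comes from three areas. P\'olya (1921) and Chung and
Fuchs (1951) showed that two is the critical dimension for recurrence of a
random walk. It\^o and McKean (1960) characterized the recurrent sets of simple
random walk by a series of capacities, but this gives no way to evaluate the
series for the sets that arise here.

In verification, van der Meyden and Patra (2015) showed that unbounded temporal
operators make exact model checking undecidable for a probabilistic observer,
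with perfect recall, of a partially observed Markov chain. Darwin and Kiefer
(2022) studied the growth rate of the likelihood ratio of two hidden Markov
models. Bordais and Raskin (2026) and Fijalkow et al.\ (2026) approximate
optimal probabilities in decision processes that include those with a fixed
hidden hypothesis. They allow control, which we do not, but their objectives
concern the state of the system and not the observer's beliefs.

Finally, we borrow tools from work on linear recurrences. Combining dominant
terms with the theorems of Baker and Kronecker is standard there (Ouaknine \&
Worrell, 2014; Karimov et al., 2025). Chistikov et al.\ (2020) applied the
theory of the real exponential field to ratios of probabilities, and Bilu et
al.\ (2022) gave an algorithm that needs conjectures only for termination.

Sections~\ref{s:evidence} and~\ref{s:logic} present the model and the logic.
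Section~\ref{s:char} gives the characterization of recurrence, and
Section~\ref{s:decision} the algorithm. Section~\ref{s:until} shows what goes
wrong with ``until'' and with exact comparisons. The appendix contains the
proofs.

\section{Evidence and Its Sources}\label{s:evidence}

We use the notion of evidence of Shafer (1982) and Halpern and Fagin (1992), in
the notation of Halpern and Pucella (2006). An \emph{evidence space} $\cE$
consists of a finite set $\cH$ of hypotheses, a finite set $\cO$ of
observations, and a probability measure $\mu_h$ on $\cO$ for each $h\in\cH$.
Given a prior $\mu$ on $\cH$, the posterior after observing
$\ob^1,\dots,\ob^n$ is
\begin{equation}\label{e:post}
{\Pr}_n(h)=\frac{\mu(h)\,\mu_h(\ob^1)\cdots\mu_h(\ob^n)}
{\sum_{g\in\cH}\mu(g)\,\mu_g(\ob^1)\cdots\mu_g(\ob^n)}.
\end{equation}
The \emph{weight of evidence} that the sequence lends to $h$ is the value of
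\eqref{e:post} for the uniform prior. So everything we say about posteriors
applies in particular to the accumulated weight of evidence.

To speak of the probability of a property, we must say where the observations
come from. A \emph{source} is a finite Markov chain with an initial state, in
which each transition has positive probability and is labeled by an
observation. Parallel transitions are allowed. Independent sampling from
$\mu_h$ is a source with one state. We do not require the source to agree with
any hypothesis.

\begin{definition}
An \emph{evidential system} consists of an evidence space, a prior, and a
source, with all probabilities rational. We require that some hypothesis with
positive prior give positive likelihood to every label of the source, so that
\eqref{e:post} is always defined.
\end{definition}

\section{Reasoning about Evidence over Time}\label{s:logic}

The atomic formulas of Halpern and Pucella's dynamic logic are of three kinds:
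a hypothesis, an observation (saying that it is the one just made), and a
polynomial inequality with integer coefficients. The inequalities may involve
real variables, the current probabilities $\Pr(\rho)$ of Boolean combinations
$\rho$ of hypotheses, and the weights of fixed sequences of observations.
Formulas are closed under $\neg$, $\land$, quantification over the reals, and
the next-time operator $\Next$. Hypotheses and weights of fixed sequences do
not change along a run, so we treat them as given truth values and rational
constants. We call a closed formula of this logic \emph{local}.

Let $\cL^\Diamond$ be the closure of the local formulas under $\neg$, $\land$,
$\Next$, and $\Diamond$. The formula $\Diamond\phi$ holds at time $n$ if $\phi$
holds at some time $n'\ge n$, and $\Box\phi$ abbreviates
$\neg\Diamond\neg\phi$. These operators may be nested freely, but $\Diamond$
does not occur in the scope of a quantifier. Given a system, $\PP(\phi)$ is the
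probability that the source produces a run in which $\phi$ holds at time~0.

\begin{example}
The formula
\[\Diamond\Box\,(\Pr(h_1\lor h_2)>\Pr(h_3))\ \lor\
  \Diamond\Box\,(\Pr(h_1\lor h_2)\le\Pr(h_3))\]
says that a certain comparison is eventually settled. Quantifiers let us reason
without knowing the prior. With two hypotheses and $\mu$ uniform,
\[\Diamond\,\forall x\,\bigl(1/100\le x\le 1\Rightarrow
  x\Pr(h)\ge 99(1-x)\Pr(\neg h)\bigr)\]
says that at some point the evidence raises every prior of at least $0.01$ on
$h$ to at least $0.99$.
\end{example}

The order of the observations does not affect \eqref{e:post}. The theorem of
Hewitt and Savage (1955) therefore gives a zero-one law.

\begin{proposition}\label{p:01}
If the source is strongly connected, then $\PP(\Box\Diamond\phi)\in\{0,1\}$
for every $\phi\in\cL^\Diamond$.
\end{proposition}

The difficulty is to tell which of the two values is taken.

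\section{Characterizing Recurrence}\label{s:char}

At successive visits of a strongly connected source to a fixed state, the
vector of observation counts performs a random walk. The numerator of
\eqref{e:post} is an exponential function of this vector. This suggests the
following setting.

A \emph{walk} is a sequence $X_n=\xi_1+\dots+\xi_n$ in $\Z^d$ with independent,
identically distributed steps. We require that the possible steps generate the
group $\Z^d$, that their mean be rational, and that
$\mathbb{E}e^{a|\xi_1|}<\infty$ for some $a>0$.

A \emph{character} is a function $\chi(x)=r_1^{x_1}\cdots r_d^{x_d}$, where the
$r_i$ are positive rationals. Fix distinct characters $\chi_1,\dots,\chi_m$,
and let $\ell_i=\log\chi_i$, a linear form on $\R^d$. A \emph{family} is a
finite set $\cF$ of \emph{exponential sums} $F=\sum_ic_i\chi_i$ with rational
coefficients. The \emph{pattern} of $x$ is
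$\sigma(x)=(\sgn F(x))_{F\in\cF}$, with signs in $\{-1,0,1\}$. We want to know
which patterns occur infinitely often along the walk.

We first remove the drift. Let $b$ be the mean step. The image $\bar X$ of $X$
in the lattice $\Z^d/(\Z^d\cap\Q b)$ is a walk of mean zero. Group the terms of
$F$ by the value of $\ell_i(b)$, in decreasing order, and let $F^k$ be the sum
of the $k$th group divided by one of its characters.

\begin{proposition}\label{p:drift}
Each $F^k$ is an exponential sum on the quotient lattice. With probability
$1-O(1/N)$, for all $n\ge N$ the sign of $F(X_n)$ is that of the first nonzero
$F^k(\bar X_n)$, and is 0 if there is none.
\end{proposition}

For a walk of mean zero, the numbers $\chi_i(X_n)$ are usually of very
different sizes, and the largest term decides each sign. The interesting times
are those when some terms are comparable and may cancel. We need to record two
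things: which ratios of terms stay bounded, and which are fixed exactly.

For a character $\chi$ and a prime $p$, the exponent $\ord_p\chi(x)$ of $p$ in
$\chi(x)$ is a linear form with integer coefficients. Let $R(\chi)$ be the real
span of these forms, and call its dimension the \emph{rank} of $\chi$. Note
that $\log\chi\in R(\chi)$. Let $\cD$ be the finite set of nonzero forms among
$\ell_i-\ell_j$ and $\ord_p(\chi_i/\chi_j)$. For a set $K$ of indices, write
$F_K=\sum_{i\in K}c_i\chi_i$.

\begin{definition}\label{d:witness}
A \emph{flat} is a real space $W$ of linear forms spanned by at most two
members of $\cD$. Write $W^\perp\subseteq\R^d$ for their common kernel.
\begin{itemize}
\item Indices $i$ and $j$ are in the same \emph{block} if
$\ell_i-\ell_j\in W$. They are in the same \emph{cell} if
$R(\chi_i/\chi_j)\subseteq W$. Each block is a union of cells.
\item A point $x$ is \emph{stable} for $W$ if, for every $F\in\cF$ and every
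block $K$ with $F_K(x)=0$, we have $F_J(x)=0$ for all cells $J\subseteq K$.
\item A \emph{witness} is a triple $(W,x,v)$ in which $W$ is a flat,
$x\in\Z^d$ is stable for $W$, and $v\in W^\perp$ satisfies
$\ell_i(v)\ne\ell_j(v)$ whenever $i$ and $j$ are in different blocks.
\end{itemize}
Order the blocks by decreasing $\ell_i(v)$. The \emph{pattern of the witness}
assigns to $F$ the sign of the first nonzero $F_K(x)$, and 0 if there is none.
\end{definition}

\begin{theorem}\label{t:char}
Let $X$ be a walk of mean zero and $\cF$ a family. With probability 1, the
patterns that occur infinitely often in $\sigma(X_0),\sigma(X_1),\dots$ are
exactly the patterns of witnesses.
\end{theorem}

In particular, the answer is the same for all walks of mean zero on $\Z^d$. The
hard direction is that no other pattern recurs. A leading block could be
nonzero and yet so small that a later block decides the sign. We cannot locate
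the points where this happens. Instead we show that they are too few, or too
far apart, for the walk to keep meeting them.

\begin{example}
Return to the dice of the introduction. With $k$ faces, $k$ even, the first
question concerns the zeros of $F=\sum_{i=1}^k(-1)^i2^{x_i-x_1}$, where $x_i$
counts face $i$. A witness gives $F$ sign 0 only if all block sums vanish. Then
every block has at least two terms, so $\dim W\ge k/2$. This rules out $k=6$.
For $k=4$, take $W$ spanned by $x_1-x_2$ and $x_3-x_4$, and $x=0$.

The second question concerns $F=\chi-1$, where
$\chi(x)=2^{x_1-x_2}3^{x_3-x_4}5^{x_5-x_6}$. A witness gives $F$ sign 0 only if
both terms lie in one cell. This is impossible, since $\chi$ has rank 3. With 6
in place of 5, the rank is 2, and we can take $W=R(\chi)$ and $x=0$.
\end{example}

\section{Decision Procedures}\label{s:decision}

Theorem~\ref{t:char} reduces a question in $d$ dimensions to finitely many
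questions in at most two. To answer these we must compare real numbers built
from logarithms. We use \emph{Schanuel's conjecture}: if the real numbers
$a_1,\dots,a_k$ are linearly independent over $\Q$, then
$\Q(a_1,\dots,a_k,e^{a_1},\dots,e^{a_k})$ has transcendence degree at least
$k$.

As input to an algorithm, a walk is specified by its mean, a rational $a>0$
with a bound on $\mathbb{E}e^{a|\xi_1|}$, and finitely many steps that generate
$\Z^d$, with positive lower bounds on their probabilities.

\begin{theorem}\label{t:walk}
There is a procedure that takes a walk, a family, and a rational
$\varepsilon>0$, and outputs the set $\Pi$ of patterns that almost surely occur
infinitely often, together with $N$ such that
\[\PP(\sigma(X_n)\in\Pi\text{ for all }n\ge N)\ge1-\varepsilon.\]
Its output is correct whenever it halts. It halts if Schanuel's conjecture is
true, or if all values of the characters on $\Z^d$ are integer powers of one
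rational number.
\end{theorem}

The bound $N$ is what makes probabilities computable. Examining longer and
longer finite runs gives lower bounds on $\PP(\Diamond\phi)$, for local $\phi$,
but does not say when to stop. With the bound, we obtain our main result about
the logic.

\begin{theorem}\label{t:main}
There is a procedure that takes an evidential system, a formula
$\phi\in\cL^\Diamond$, and a rational $\varepsilon>0$, and outputs a rational
within $\varepsilon$ of $\PP(\phi)$. If the source is strongly connected, it
also outputs the exact value of $\PP(\Box\Diamond\phi)$. Its output is correct
whenever it halts. It halts if Schanuel's conjecture is true, or if all ratios
$\mu_h(\ob)/\mu_g(\ob)$ of nonzero likelihoods are integer powers of one
rational number.
\end{theorem}

The dependence on number theory is part of the problem itself.

\begin{theorem}\label{t:hard}
Suppose that $\PP(\Box\Diamond\phi)$ can be computed for all systems with a
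one-state source and all conjunctions $\phi$ of comparisons $\Pr(h)>\Pr(g)$.
Then it is decidable whether a square matrix of logarithms of positive
rationals is singular.
\end{theorem}

We know of no unconditional algorithm for the latter problem. Already for
$2\times2$ matrices, the expected criterion for singularity is a case of the
four exponentials conjecture.

\section{Eventually Versus Until}\label{s:until}

Theorem~\ref{t:main} omits the ``until'' operator, and it only approximates
$\PP(\phi)$. Both restrictions are needed. Recall that $\phi\until\psi$ holds
at time $n$ if $\psi$ holds at some time $n'\ge n$ and $\phi$ holds at all
times in $[n,n')$.

\begin{theorem}\label{t:until}
There is a fixed evidential system, whose nonzero likelihoods are powers of 2
and whose source samples independently from one of its hypotheses, for which
the following problems are undecidable.
\begin{enumerate}
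\item[(a)] Given local $\alpha,\beta,\gamma$ such that
$\Diamond(\alpha\land(\beta\until\gamma))$ has probability 0 or 1, decide
which.
\item[(b)] Given $\phi\in\cL^\Diamond$, decide whether $\PP(\phi)=0$.
\end{enumerate}
\end{theorem}

For this system the contrast involves no conjecture. Every formula of
$\cL^\Diamond$ has a probability that we can approximate, while a single
``until'' under $\Diamond$ rules out any error smaller than $1/2$.

\section{Conclusion}

We have characterized the polynomial conditions on accumulated evidence that
recur forever, and used the characterization to compute the probabilities of
temporal specifications. Termination for general rational likelihoods remains
conditional on Schanuel's conjecture, and we have proved no bound on the
running time. Our observer is also passive: her beliefs do not affect the
source. It would be interesting to find classes of systems with such feedback
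for which probabilities can still be approximated.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that depend only on the walk,
the family, and other objects already fixed. They may change from line to line.
We use the following known results.

\begin{description}
\item[F1.] (Esseen, 1968.) If $X$ is a walk of mean zero and
$\pi:\R^d\to\R^r$ is linear and onto, then
$\sup_y\PP(|\pi X_n-y|\le1)\le Cn^{-r/2}$. The constant comes from a bound
$1-c|\theta|^2$ on the modulus of the characteristic function near 0. It can be
computed from finitely many steps that affinely span $\R^d$.

\item[F2.] (The local limit theorem; Spitzer, 1976, Section 7.) If $X$ is a
walk of mean zero and 0 is a possible step, then for each $A$ there is $c>0$
such that $\PP(X_n=y)\ge cn^{-d/2}$ for all large $n$ and all $y\in\Z^d$ with
$|y|\le A\sqrt n$.

\item[F3.] (Bernstein's inequality.) For a walk with mean step $b$ and any
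$\kappa>0$, we have $\PP(|X_n-nb|>n^{1/2+\kappa})\le Cn^{-2}$, with $C$
computable.

\item[F4.] (Baker, 1975, Theorem 3.1.) For positive real algebraic numbers
$\alpha_1,\dots,\alpha_k$ there is a computable $C$ with the following
property. If $B\ge2$ and the $b_i$ are integers with $|b_i|\le B$, then
$|\sum_ib_i\log\alpha_i|$ is either 0 or at least $B^{-C}$.

\item[F5.] (Rolle's theorem and induction.) A nonzero real combination of $k$
functions $e^{\lambda s}$, with distinct real $\lambda$, has fewer than $k$
real zeros, counted with multiplicity.

\item[F6.] (Kochen \& Stone, 1964.) If $\sum_n\PP(E_n)=\infty$, then infinitely
many $E_n$ occur with probability at least
$\limsup_M(\sum_{n\le M}\PP(E_n))^2/\sum_{n,n'\le M}\PP(E_n\cap E_{n'})$.

\item[F7.] Let $\R_{\exp}$ be the ordered field of reals with exponentiation.
Every subset of $\R$ definable in $\R_{\exp}$ is a finite union of points and
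intervals (Wilkie, 1996). There is a recursive set of sentences true in
$\R_{\exp}$ that axiomatizes its complete theory if Schanuel's conjecture holds
(Macintyre \& Wilkie, 1996).
\end{description}

\begin{restated}{Proposition~\ref{p:01}}
If the source is strongly connected, then $\PP(\Box\Diamond\phi)\in\{0,1\}$
for every $\phi\in\cL^\Diamond$.
\end{restated}
\begin{proof}
The excursions of the source from its initial state are independent and
identically distributed. Permuting the first $k$ of them changes neither the
states, nor the observations, nor the posteriors after the end of the $k$th. So
it does not affect $\Box\Diamond\phi$, and the Hewitt--Savage law applies.
\end{proof}

\begin{restated}{Proposition~\ref{p:drift}}
Each $F^k$ is an exponential sum on the quotient lattice. With probability
$1-O(1/N)$, for all $n\ge N$ the sign of $F(X_n)$ is that of the first nonzero
$F^k(\bar X_n)$, and is 0 if there is none.
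\end{restated}
\begin{proof}
If $\ell_i(b)=\ell_j(b)$, then $\chi_i/\chi_j$ equals 1 on $\Z^d\cap\Q b$. This
gives the first claim. By F3, outside an event of probability $C/N$ we have
$|X_n-nb|\le n^{2/3}$, and hence $|\bar X_n|\le Cn^{2/3}$, for all $n\ge N$.
Then $F^k(\bar X_n)$ is a rational whose numerator and denominator are at most
$\exp(Cn^{2/3})$ in absolute value. So it is 0, or its absolute value lies
between $\exp(-Cn^{2/3})$ and $\exp(Cn^{2/3})$. For large $n$, a character from
an earlier group exceeds one from a later group at $X_n$ by a factor of at
least $e^{cn}$. The second claim follows.

The groups and the constants are computable: comparing $\ell_i(b)$ with
$\ell_j(b)$ amounts to comparing the rationals $\chi_i(kb)$ and $\chi_j(kb)$,
where $k$ is a common denominator of $b$.
\end{proof}

We need some notation for Theorem~\ref{t:char}. For a flat $W$, let $\|x\|_W$
be the maximum of $|\ell(x)|$ over $\ell\in\cD\cap W$, and 0 if $W=0$. This is
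a norm on $\R^d/W^\perp$. For a block $K$, let $M_K(x)=\max_{i\in K}\chi_i(x)$.

Call $W$ \emph{rational} if it is spanned by forms with integer coefficients.
In that case $W^\perp$ is spanned by lattice points. If $\log\chi\in W$, then
$\chi=1$ at these points, so $R(\chi)\subseteq W$. Thus, for a rational flat,
cells and blocks coincide and every point is stable.

\begin{lemma}\label{l:dom}
There are constants $C$ and $C_0$ such that the following hold for every flat
$W$ and every $x\in\Z^d$.
\begin{enumerate}
\item[(a)] If $J$ is a cell in the block $K$ and $F_J(x)\ne0$, then
$|F_J(x)|\ge e^{-C(1+\|x\|_W)}M_K(x)$.
\item[(b)] Let $S\ge1+\|x\|_W$. Suppose that $x$ is stable for $W$, that every
nonzero block sum satisfies $|F_K(x)|\ge e^{-S}M_K(x)$, and that
$|\ell(x)|\ge C_0S$ for all $\ell\in\cD\setminus W$. Then $\sigma(x)$ is the
pattern of a witness with flat $W$.
\end{enumerate}
\end{lemma}
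\begin{proof}
(a) Fix $i\in J$. For $j\in J$, the rational $(\chi_j/\chi_i)(x)$ involves a
fixed finite set of primes, with exponents at most $\|x\|_W$ in absolute value.
So $F_J(x)/\chi_i(x)$ is a nonzero rational with denominator at most
$e^{C(1+\|x\|_W)}$. Also $\chi_i(x)\ge e^{-\|x\|_W}M_K(x)$.

(b) Let $v$ be the orthogonal projection of $x$ onto $W^\perp$. Then
$|x-v|\le C\|x\|_W$. So, if $C_0$ is large, $\ell(v)$ is nonzero and has the
sign of $\ell(x)$ for every $\ell\in\cD\setminus W$. Thus $(W,x,v)$ is a
witness. If all block sums of $F$ vanish at $x$, so does $F$. Otherwise, let
$K$ be the first block with $F_K(x)\ne0$. The terms in later blocks have total
absolute value at most $Ce^{-C_0S}M_K(x)$. This is less than $|F_K(x)|$ if
$C_0$ is large.
\end{proof}

\begin{restated}{Theorem~\ref{t:char}}
Let $X$ be a walk of mean zero and $\cF$ a family. With probability 1, the
patterns that occur infinitely often in $\sigma(X_0),\sigma(X_1),\dots$ are
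exactly the patterns of witnesses.
\end{restated}
\begin{proof}
The case $d=0$ is trivial, so let $d\ge1$. We may assume that 0 is a possible
step. Indeed, let the walk pause with probability $1/2$ at each time. This does
not change which patterns occur infinitely often. It only delays each visit, so
an upper bound on the probability of seeing a pattern after time $N$ carries
over to the original walk.

\medskip\noindent\emph{Step 1: the pattern of a witness recurs.}
Fix a witness $(W,x,v)$, and let $r=\dim W\le2$. Each $F_K/M_K$ is a continuous
function on $\R^d/W^\perp$. Choose $\delta\in(0,1)$ so that those that are
nonzero at $x$ stay within a factor 2 of their value at $x$ when
$\|y-x\|_W<\delta$. Let
\[Y=\{y\in\Z^d:\|y-x\|_W<\delta\}.\]
The integer forms in $\cD\cap W$ are constant on $Y$. Hence so is
$\chi_i/\chi_j$ when $i$ and $j$ share a cell. By stability, a block sum that
vanishes at $x$ vanishes on all of $Y$.

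Choose $\varepsilon>0$ so that $\ell_i-\ell_j$ has no zero within distance
$\varepsilon$ of $v$ when $i$ and $j$ are in different blocks. Let $E_n$ be the
event that $X_n\in Y$ and $|X_n-\sqrt n\,v|\le\varepsilon\sqrt n$. On $E_n$,
the characters of an earlier block exceed those of a later block by a factor of
at least $e^{c\sqrt n}$. So for large $n$, $E_n$ implies that $\sigma(X_n)$ is
the pattern of the witness.

Every point of $W^\perp$ is within bounded distance of $Y$. To see this, round
it to a lattice point $y$, so that $\|y\|_W\le C$. A bounded subset of
$\R^d/W^\perp$ is totally bounded. So there is a fixed finite set of lattice
points that contains some $y'$ with $\|y-y'\|_W<\delta$, and then
$y-y'+x\in Y$.

It follows that, for large $n$, at least $cn^{(d-r)/2}$ points of $Y$ lie
within $\varepsilon\sqrt n$ of $\sqrt n\,v$. By F2, $\PP(E_n)\ge cn^{-r/2}$. By
F1 and independence, $\PP(E_n)\le Cn^{-r/2}$ and
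\[\PP(E_n\cap E_{n+j})\le\PP(E_n)\,\PP(\|X_j\|_W<2\delta)\le
  Cn^{-r/2}j^{-r/2}.\]
Since $r\le2$, the series $\sum n^{-r/2}$ diverges. By F6, the pattern recurs
with positive probability. By the Hewitt--Savage law, it recurs with
probability 1.

\medskip\noindent\emph{Step 2: choosing a flat for a point.}
Call a lattice point \emph{bad} if its pattern is not that of a witness. We
must show that $X_n$ is bad only finitely often. Let $L$ be large, and put
\[\eta=1/2916,\qquad t_0=L^\eta,\qquad t_{j+1}=t_j^9,\]
so that $t_3=L^{1/4}$. Call a set of lattice points in the ball $|x|\le L$
\emph{small} if it has at most $CL^{d-2-\eta}$ elements.

We use the following count. If $r$ fixed forms are linearly independent and
$T\ge1$, then they are all at most $T$ in absolute value at no more than
\begin{equation}\label{e:count}
CT^rL^{d-r}
\end{equation}
lattice points with $|x|\le2L$. To see this, choose $r$ coordinates on which
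the forms are independent, and fix the others first.

Let $|x|\le L$. For $0\le j\le3$, let $W_j$ be the span of the forms
$\ell\in\cD$ with $|\ell(x)|\le t_j$. By \eqref{e:count}, the points with
$\dim W_3\ge3$ form a small set. For any other point, $W_j=W_{j+1}$ for some
$j\le2$. Then $W=W_j$ is a flat and, with $t=t_j$,
\begin{equation}\label{e:gap}
\|x\|_W\le C_1t,\qquad |\ell(x)|>t^9\quad\text{for all }\ell\in\cD\setminus W,
\end{equation}
where $C_1$ is a constant. There are boundedly many pairs $(W,j)$, so fix one.

Call $x$ \emph{deficient} if $|x|\le L$, \eqref{e:gap} holds, and there are
$F\in\cF$ and a block $K$ such that
\begin{equation}\label{e:def}
F_J(x)\ne0\text{ for some cell }J\subseteq K,\qquad\text{but}\qquad
|F_K(x)|<e^{-t^8}M_K(x).
\end{equation}
A point of the ball that satisfies \eqref{e:gap} and is not deficient is
stable. By Lemma~\ref{l:dom}(b) with $S=t^8$, it is not bad. If $W$ is
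rational, then Lemma~\ref{l:dom}(a) shows that no point is deficient. It
remains to treat flats that are not rational.

\medskip\noindent\emph{Step 3: if $\dim W=2$, the deficient points form a small
set.}
We first find a lattice vector $u$ with
\begin{equation}\label{e:u}
|u|\le Ct^4,\qquad \|u\|_W\le t^{-2},\qquad
\ell(u)\ne0\quad\text{for all }\ell\in\cD\setminus W.
\end{equation}
No form in $\cD\setminus W$ vanishes on all of $W^\perp$. So we can fix
$w\in W^\perp$, independently of $L$, with $|\ell(w)|>2\sqrt d\,|\ell|$ for all
these forms. For an integer $s\ge0$, let $y_s$ be a lattice point within
$\sqrt d$ of $sw$. Then $\|y_s\|_W\le C$, and $\ell(y_s)\ne\ell(y_{s'})$ for
$s\ne s'$ and $\ell\in\cD\setminus W$. A fixed ball in the plane
$\R^d/W^\perp$ is covered by $Ct^4$ sets of diameter $t^{-2}$. So two of the
first $Ct^4+1$ points $y_s$ fall in the same set, and their difference is the
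required $u$.

If $i$ and $j$ share a cell, every $\ord_p(\chi_i/\chi_j)(u)$ is an integer of
absolute value less than 1, so $\chi_i(u)=\chi_j(u)$. If they do not, some form
$\ord_p(\chi_i/\chi_j)$ lies in $\cD\setminus W$, so $\chi_i(u)\ne\chi_j(u)$.
Thus the numbers $\beta_J=\chi_i(u)$, for $i\in J$, are well defined and are
distinct for distinct cells. For every integer $a$,
\begin{equation}\label{e:prog}
F_K(x+au)=\sum_{J\subseteq K}F_J(x)\,\beta_J^{\,a}.
\end{equation}

Let $K$ have $k$ cells. Suppose that there are integers
$0=a_1<\dots<a_k\le t^3$ such that all the points $x+a_iu$ are deficient, with
the same $F$ and $K$ in \eqref{e:def}. By F5, the matrix $(\beta_J^{a_i})$ is
nonsingular. Its entries are rationals with numerator and denominator at most
$e^{Ct^7}$. By Cramer's rule, the entries of its inverse are at most $e^{Ct^7}$
in absolute value. Also $M_K(x+a_iu)\le e^{Ct^7}M_K(x)$. Solving \eqref{e:prog}
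gives
\[|F_J(x)|\le e^{Ct^7-t^8}M_K(x)\qquad\text{for every cell }J\subseteq K.\]
One of these cell sums is nonzero, so for large $L$ this contradicts
Lemma~\ref{l:dom}(a).

Hence every progression $\{y+au:0\le a\le t^3\}$ contains at most $C$ deficient
points. A deficient point $x$ lies in at least $t^3$ such progressions, namely
those starting at the points $y=x-au$. By \eqref{e:u}, these starting points
satisfy $|y|\le2L$ and $\|y\|_W\le Ct$. By \eqref{e:count}, there are at most
$Ct^2L^{d-2}$ points with these properties. Counting pairs shows that there are
at most $CL^{d-2}/t\le CL^{d-2-\eta}$ deficient points.

\medskip\noindent\emph{Step 4: lines that are not rational.}
Now let $W=\R\ell$ contain no nonzero integer form. We can take
$\ell=\log\chi$, where $\chi$ is one of the ratios $\chi_i/\chi_j$ and has rank
at least 2. Let $x$ be deficient through $F$ and $K$, and fix $i\in K$. Then
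$F_K/\chi_i=G\circ\ell$, where $G$ is a nonzero combination of at most $m$ real
exponentials. By F5, $G$ has finitely many zeros, each of multiplicity less
than $m$. At each end of the real line, one of its terms dominates. Therefore
\begin{equation}\label{e:loj}
|G(s)|\ge c\,e^{-C|s|}\min\bigl(1,\operatorname{dist}(s,G^{-1}(0))\bigr)^m
\qquad\text{for all }s\in\R,
\end{equation}
where the minimum is 1 if $G$ has no zeros. Since $|\ell(x)|\le C_1t$,
\eqref{e:def} and \eqref{e:loj} give, for large $L$,
\begin{equation}\label{e:near}
|\ell(x)-s_0|\le e^{-t^7}
\end{equation}
for some $s_0$ in a fixed finite set of zeros.

Recall that $\ell(x)=\sum_p\ord_p\chi(x)\log p$. By F4, distinct values of
$\ell$ at lattice points of the ball differ by at least $L^{-C}$. So, for each
$s_0$, \eqref{e:near} allows at most one value of $\chi(x)$, and that value
fixes every form $\ord_p\chi$. If $\chi$ has rank at least 3, there are
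therefore at most $CL^{d-3}$ deficient points, and they form a small set.

Suppose that $\chi$ has rank 2. Then $W'=R(\chi)$ is a rational flat containing
$W$. Let $z:\Z^d\to\Z^2$ consist of two independent forms $\ord_p\chi$. The
values $z(x)$ and $\chi(x)$ determine each other. Define a set that does not
depend on $L$:
\[Z=\bigl\{z(x):x\in\Z^d,\ |\ell(x)-s_0|\le\exp(-|z(x)|^\eta)\bigr\}.\]
For our deficient point $x$, we have $|z(x)|\le CL$, so \eqref{e:near} gives
$z(x)\in Z$. The two forms lie in $\cD\setminus W$, so \eqref{e:gap} gives
$|z(x)|>t_0$.

Apply both parts of Lemma~\ref{l:dom} to the rational flat $W'$, with $S$ a
suitable constant multiple of $|z(x)|$. We find that $x$ can be bad only if
$|\ell'(x)|\le C_2|z(x)|$ for some $\ell'\in\cD\setminus W'$, where $C_2$ is a
constant. So the remaining bad points lie in the sets
\[B_\zeta=\{x\in\Z^d:z(x)=\zeta,\ |\ell'(x)|\le C_2|\zeta|\},\qquad
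  \zeta\in Z,\quad|\zeta|>t_0.\]
There are finitely many choices of $\chi$, $s_0$, and $\ell'$. Fix one.

\medskip\noindent\emph{Step 5: the walk rarely meets the sets $B_\zeta$.}
Let $T=|\zeta|$ be large. We claim that
\begin{equation}\label{e:hit}
\PP(X_n\in B_\zeta\text{ for some }n)\le C/\log T.
\end{equation}
Define $B'_\zeta$ like $B_\zeta$, with $C_2+1$ in place of $C_2$. The map
$(z,\ell')$ has rank 3, so F1 gives $\PP(X_n\in B'_\zeta)\le CTn^{-3/2}$.

We also have $\PP(z(X_n)=\zeta)\le C/T^2$ for all $n$. For $n=1$ this is
Chebyshev's inequality. For $n\ge2$, one half of the first $n$ steps must move
$z$ by at least $T/2$, which has probability at most $Cn/T^2$. The other half
must then move $z$ by a prescribed amount, which has probability at most $C/n$
by F1. Using this bound for $n\le T^2$ and the previous one for $n>T^2$, we see
that the expected number of visits to $B'_\zeta$ is at most $C$.

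On the other hand, for a walk started in $B_\zeta$, the expected number of
visits to $B'_\zeta$ is at least
\[\sum_{1\le n\le T}\bigl(\PP(z(X_n)=0)-\PP(|\ell'(X_n)|>T)\bigr)\ge
  c\log T-C.\]
Here we used F2 for the walk $z(X_n)$ on the planar lattice $z(\Z^d)$, and
Chebyshev's inequality. The strong Markov property now gives \eqref{e:hit}.

The set $Z$ is very sparse. If $\zeta\ne\zeta'$ are in $Z$ and
$|\zeta|\le|\zeta'|$, then F4 gives
$(C|\zeta'|)^{-C}\le2\exp(-|\zeta|^\eta)$. So $\log|\zeta'|\ge2\log|\zeta|$
once $|\zeta|$ is large. Summing \eqref{e:hit}, the probability that the walk
ever meets a set $B_\zeta$ with $\zeta\in Z$ and $|\zeta|>T$ is at most
$C/\log T$, for all large $T$.

\medskip\noindent\emph{Step 6: conclusion.}
At time $n$, take $L=n^{1/2+\eta/(4d)}$. By F3, $|X_n|>L$ has probability at
most $Cn^{-2}$. By F1, the probability that $X_n$ lies in one of the small sets
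for this $L$ is at most
\[CL^{d-2-\eta}n^{-d/2}\le Cn^{-1-\eta/4}.\]
Every other bad point of the ball lies in a set $B_\zeta$ with
$|\zeta|>t_0\ge n^{\eta/2}$. Thus, for large $N$,
\begin{equation}\label{e:final}
\PP(X_n\text{ is bad for some }n\ge N)\le CN^{-\eta/4}+C/\log N,
\end{equation}
where the second term accounts for the sets $B_\zeta$. The right side tends
to~0.
\end{proof}

\begin{restated}{Theorem~\ref{t:walk}}
There is a procedure that takes a walk, a family, and a rational
$\varepsilon>0$, and outputs the set $\Pi$ of patterns that almost surely occur
infinitely often, together with $N$ such that
$\PP(\sigma(X_n)\in\Pi\text{ for all }n\ge N)\ge1-\varepsilon$. Its output is
correct whenever it halts. It halts if Schanuel's conjecture is true, or if all
values of the characters on $\Z^d$ are integer powers of one rational number.
\end{restated}
\begin{proof}
By Proposition~\ref{p:drift} and its proof, we may assume that the walk has
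mean zero. As before, we may assume that it pauses with probability $1/2$.

To \emph{query} a sentence about $\R_{\exp}$, the procedure searches for a
proof or a refutation from the axioms in F7. Any answer is correct, and under
Schanuel's conjecture an answer is always found. The coefficients of all our
forms are definable in $\R_{\exp}$. So queries determine the flats, their
blocks and cells, and the orders of the blocks induced by vectors
$v\in W^\perp$. They also determine which flats are rational: this holds
exactly when $R(\chi)\subseteq W$ for each form $\log\chi$ in a basis of $W$
drawn from $\cD$.

\medskip\noindent\emph{A check.}
For every flat that is a line and is not rational, the procedure checks that
all the forms $\ell_i-\ell_j$ in it are rational multiples of one of them. This
is a comparison of exponents of primes. If the check fails, the procedure runs
forever.

Under Schanuel's conjecture, the logarithms of the primes are algebraically
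independent, and the check succeeds. Indeed, suppose that
$\log\chi'=\lambda\log\chi$, where $\chi$ has rank at least 2. Choose
$x,y\in\Z^d$ such that $\chi(x)$ and $\chi(y)$ are multiplicatively
independent. Then
\[\log\chi(x)\,\log\chi'(y)=\log\chi(y)\,\log\chi'(x)\]
is an identity between products of linear polynomials in the $\log p$. The
polynomials $\log\chi(x)$ and $\log\chi(y)$ are not proportional. By unique
factorization, $\log\chi'(x)$ is a rational multiple of $\log\chi(x)$. So
$\lambda\in\Q$.

\medskip\noindent\emph{Computing $N$.}
Once the check has succeeded, each function $G$ in Step~4 is a Laurent
polynomial over $\Q$ in $e^{s/k}$, for some integer $k\ge1$. So $s_0=\log\alpha$
for an algebraic number $\alpha$ that we can compute. In the case of rank 2,
F4 shows that $|\ell(x)-s_0|$ is either 0 or at least $(2+|z(x)|)^{-C}$. It is
0 only if $\chi(x)=\alpha$, which determines $z(x)$. Hence $Z$ is finite, with
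a computable bound. For $L$ beyond a computable threshold, the case of rank 2
therefore has no deficient points, and the second term of \eqref{e:final}
disappears.

The remaining constants and thresholds in Lemma~\ref{l:dom} and Steps 2--4
and~6 come from three places:
\begin{itemize}
\item the sizes of the rationals in the input;
\item the effective bounds F1, F3, and F4;
\item inequalities between fixed norms, the length of $w$, and \eqref{e:loj}.
\end{itemize}
A constant of the last kind can be found by trying rationals in turn, since its
defining property is a sentence about $\R_{\exp}$. So we can compute $N$ from
\eqref{e:final}.

\medskip\noindent\emph{Computing $\Pi$.}
By Theorem~\ref{t:char}, it is enough to compute, for each flat $W$, the set
$\Sigma(W)$ of sign vectors $(\sgn F_K(x))_{F,K}$ of stable lattice points $x$.
There are two cases.

\smallskip\noindent\emph{Case 1: $W$ is not a rational plane.}
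Take a basis of $W$ from $\cD$. An integer form belongs to $W$ exactly when
adjoining it to this basis makes all minors of order $\dim W+1$ vanish. These
minors are polynomials in the $\log p$, and are linear in the adjoined form.
The integer forms for which they vanish identically, as polynomials, make up a
computable lattice contained in $W$. This lattice has rank at most 1. Let $q$
be a generator, possibly 0. Under Schanuel's conjecture, $\Z q$ is the set of
all integer forms in $W$.

The definition of stability makes sense for real points. Call a sign vector a
\emph{candidate} if it belongs to a stable $x\in\R^d$ with $q(x)\in\Z$. Every
member of $\Sigma(W)$ is a candidate. For a given sign vector, the set $A$ of
values of $q$ at stable real points with those signs is definable in
$\R_{\exp}$. By F7, there is an integer $k\ge0$ such that each of $(k,\infty)$
and $(-\infty,-k)$ is contained in $A$ or disjoint from it. We find $k$ by
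queries, and then test the integers from $-k-1$ to $k+1$. This computes the
candidates.

For each candidate, the procedure searches for a stable lattice point with
those signs. If all the searches succeed, then $\Sigma(W)$ is the set of
candidates.

Under Schanuel's conjecture they do succeed. By Kronecker's theorem, the
closure of the image of $\Z^d$ in $\R^d/W^\perp$ consists of the points at
which all integer forms in $W$ take integer values. So a stable real $x$ with
$q(x)\in\Z$ is approximated arbitrarily well, in $\|\cdot\|_W$, by lattice
points $y$. For a close enough $y$, we have $q(y)=q(x)$, and the nonzero block
sums keep their signs. Ratios of characters within a cell depend only on $q$,
so the cell sums that vanish at $x$ vanish at $y$. Thus $y$ is stable and has
the same signs as $x$.

\smallskip\noindent\emph{Case 2: $W$ is a rational plane.}
Every point is stable. Divide each $F_K$ by one character of its block. The
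results are exponential sums on $\Z^d/(\Z^d\cap W^\perp)\cong\Z^2$. So it
suffices to compute all the patterns of a family on $\Z^2$.

Perform the check for this new family, and apply Step~2 to a point $x\in\Z^2$
with $L=|x|$. If $L$ is large, two independent forms of $\cD$ cannot both be at
most $L^{1/4}$ in absolute value at $x$. So the flat chosen for $x$ has
dimension at most 1. If it is rational, $x$ is not deficient. If it is not,
then the character in Step~4 has rank 2, and we saw above that again $x$ is not
deficient. Thus, outside a computable ball, every point has the pattern of a
witness whose flat has dimension at most 1.

Case~1 computes the patterns of these witnesses. Each of them is attained at
some lattice point, by Theorem~\ref{t:char} applied to simple random walk. We
add the patterns of the finitely many points in the ball.

\medskip\noindent\emph{Powers of one rational.}
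Suppose that all character values are integer powers of a rational $r>0$. This
can be recognized by factoring, and it is inherited by all the derived
families. Every form in $\cD$ is then a multiple of an integer form, so every
flat is rational and the check is empty. The queries about flats, orders, and
norms can be replaced by rational linear algebra and linear programming. In
Case~1, the flat is $\R q$ for a known integer form $q$ that is primitive or 0.
Each block sum, divided by one of its characters, is a Laurent polynomial in
$r^{q(x)}$. Its sign is constant for $q(x)>k$ and for $q(x)<-k$, where $k$ is
computed from bounds on its roots. So $\Sigma(W)$ is found by evaluating
finitely many points, and no conjecture is needed.
\end{proof}

\begin{restated}{Theorem~\ref{t:main}}
There is a procedure that takes an evidential system, a formula
$\phi\in\cL^\Diamond$, and a rational $\varepsilon>0$, and outputs a rational
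within $\varepsilon$ of $\PP(\phi)$. If the source is strongly connected, it
also outputs the exact value of $\PP(\Box\Diamond\phi)$. Its output is correct
whenever it halts. It halts if Schanuel's conjecture is true, or if all ratios
$\mu_h(\ob)/\mu_g(\ob)$ of nonzero likelihoods are integer powers of one
rational number.
\end{restated}
\begin{proof}
The procedure makes finitely many calls to that of Theorem~\ref{t:walk}, and
all its other steps halt. Assume at first that the source is strongly
connected.

\medskip\noindent\emph{Local formulas.}
Let $\psi$ be local. We decide whether $\psi$ almost surely holds infinitely
often. If it does not, we compute from $\varepsilon$ a time after which, with
probability at least $1-\varepsilon$, it never holds.

Let $k$ be the nesting depth of $\Next$ in $\psi$. Fix the $k+1$ transitions
that follow time $n$. The posteriors along them are rational functions of
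$\Pr_n$. So the truth of $\psi$ at time $n+1$ is a first-order condition on
$\Pr_n$ over the ordered field of reals. For a state $s$, let $A_s$ be the
disjunction of these conditions over all paths of length $k+1$ from $s$. By
Tarski (1951), we can write $A_s$ as a Boolean combination of polynomial
inequalities with integer coefficients. Using $\sum_h\Pr_n(h)=1$, we make the
polynomials homogeneous.

Say that $n$ is an \emph{$s$-time} if the source is in state $s$ at time $n$
and $\Pr_n$ satisfies $A_s$. If $\psi$ holds at time $n+1$, then $n$ is an
$s$-time for some $s$. Conversely, at an $s$-time the conditional probability
that $\psi$ holds one step later is bounded below. So, by the conditional
Borel--Cantelli lemma applied to times at least $k+1$ apart, infinitely many
$s$-times almost surely make $\psi$ hold infinitely often. It is therefore
enough to solve our problem for the $s$-times of each state $s$. As in
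Proposition~\ref{p:01}, there are infinitely many of them with probability 0
or~1.

Let $\tau$ be the first time at which the source is at $s$ and has used every
transition. Condition on the path up to $\tau$. From then on, the hypotheses
with positive posterior form a fixed nonempty set $\cH^+$, and they give
positive likelihood to every label. Fix $g\in\cH^+$. Let $X_j$ count the labels
seen between $\tau$ and the $j$th later visit to $s$. At that visit, the
posterior on $\cH^+$ is proportional to
\[{\Pr}_\tau(h)\,\chi_h(X_j),\qquad\text{where}\quad
  \chi_h(x)=\prod_{\text{labels }\ob}
  \bigl(\mu_h(\ob)/\mu_g(\ob)\bigr)^{x_{\ob}}.\]
Substituting into the homogeneous polynomials gives a family of exponential
sums whose pattern determines whether $A_s$ holds. If the likelihood ratios are
powers of one rational, so are the character values.

The steps of $X$ are the count vectors of excursions from $s$. They generate
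the same lattice as the count vectors of the simple cycles of the source. We
identify this lattice with $\Z^d$ by choosing a basis, and we enumerate
excursions until they generate it. The mean step is rational, and is found by
solving a linear system. Excursion lengths have a computable geometric tail
bound. So Theorem~\ref{t:walk} applies.

One call, for any one path up to $\tau$, tells us whether there are almost
surely infinitely many $s$-times. Suppose that there are not. Choose finitely
many paths up to $\tau$ with total probability at least $1-\varepsilon/3$. For
each, Theorem~\ref{t:walk} gives $j$ such that, with conditional probability at
least $1-\varepsilon/3$, no visit from the $j$th on is an $s$-time. By
examining finite paths, find a time by which the $j$th visit has occurred with
conditional probability at least $1-\varepsilon/3$. The largest of these times
is as required.

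\medskip\noindent\emph{Arbitrary formulas.}
Regard $\phi$ as built from local formulas. By induction, we compute for each
subformula $\theta$ a local formula $\theta^\infty$ and, for any given
$\varepsilon$, a time after which $\theta$ and $\theta^\infty$ always agree
with probability at least $1-\varepsilon$. For local $\theta$, take
$\theta^\infty=\theta$. The construction commutes with $\neg$, $\land$, and
$\Next$, using a union bound for $\land$. For $\Diamond\theta$, apply the first
part of the proof to $\theta^\infty$. If it almost surely holds infinitely
often, then so does $\theta$, and we take $(\Diamond\theta)^\infty$ to be
\emph{true}. Otherwise we take it to be \emph{false}, and the first part
supplies the time bound.

Now $\PP(\Box\Diamond\phi)=\PP(\Box\Diamond\phi^\infty)$, which we can compute.
To approximate $\PP(\phi)$, choose $N\ge1$ such that, outside an event of
probability $\varepsilon$, every subformula $\theta$ agrees with
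$\theta^\infty$ at time $N$. A sufficiently long finite path determines the
values of the formulas $\theta^\infty$ at time $N$, and of the local
subformulas at all times up to $N$. These values are computable by Tarski's
procedure. Give each $\theta$ the value of $\theta^\infty$ at time $N$, and
work backwards to time 0, using the definition of $\Next$ and the equivalence
$\Diamond\theta\Leftrightarrow\theta\lor\Next\Diamond\theta$. Outside the
exceptional event, this gives the correct value of $\phi$. We output the total
probability of the finite paths on which the computed value is true.

\medskip\noindent\emph{Arbitrary sources.}
The source almost surely enters a strongly connected component that it never
leaves. Choose finitely many paths up to the time of entry, with total
probability at least $1-\varepsilon/2$. After each of them, the rest of the run
comes from a system with a strongly connected source, whose prior is the
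current posterior. Find the formulas $\theta^\infty$ and the time $N$ for that
system, with error $\varepsilon/2$. Then work backwards as before, continuing
through the initial path to time 0, and add up the resulting probabilities.
\end{proof}

\begin{restated}{Theorem~\ref{t:hard}}
Suppose that $\PP(\Box\Diamond\phi)$ can be computed for all systems with a
one-state source and all conjunctions $\phi$ of comparisons $\Pr(h)>\Pr(g)$.
Then it is decidable whether a square matrix of logarithms of positive
rationals is singular.
\end{restated}
\begin{proof}
Let $A=(\log r_{ij})$ be a $d\times d$ matrix. Take $2d$ observations
$\ob_j^\pm$, drawn independently and uniformly, and $2d$ hypotheses $h_i,g_i$,
with the uniform prior. Put
\[\mu_{h_i}(\ob_j^+)=\mu_{g_i}(\ob_j^-)=\frac{r_{ij}}{d(1+r_{ij})},\qquad
  \mu_{h_i}(\ob_j^-)=\mu_{g_i}(\ob_j^+)=\frac{1}{d(1+r_{ij})}.\]
Let the $j$th coordinate of $X_n$ be the count of $\ob_j^+$ minus that of
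$\ob_j^-$. Then $X$ is simple random walk, and
$\log(\Pr_n(h_i)/\Pr_n(g_i))=(AX_n)_i$. So a conjunction of comparisons
expresses that $AX_n$ lies in a given open orthant.

If the image of $A$ misses the orthant, this never happens. Otherwise, by the
central limit theorem, its probability has a positive limit. It then happens
infinitely often with positive probability, and hence almost surely.

A nonsingular $A$ meets all $2^d$ orthants. The image of a singular $A$ is
orthogonal to some $y\ne0$, and it misses any orthant whose signs agree with
the nonzero coordinates of $y$. So $2^d$ calls decide singularity.
\end{proof}

\begin{restated}{Theorem~\ref{t:until}}
There is a fixed evidential system, whose nonzero likelihoods are powers of 2
and whose source samples independently from one of its hypotheses, for which
the following problems are undecidable.
(a) Given local $\alpha,\beta,\gamma$ such that
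$\Diamond(\alpha\land(\beta\until\gamma))$ has probability 0 or 1, decide
which.
(b) Given $\phi\in\cL^\Diamond$, decide whether $\PP(\phi)=0$.
\end{restated}
\begin{proof}
The prior is uniform, the source samples from $h$, and the likelihoods, in
sixteenths, are as follows.
\[\begin{array}{c|cccccccc}
 & a_1^+ & a_1^- & a_2^+ & a_2^- & \mathit{skip} & e & \# & \mathit{end}\\ \hline
h   &2&2&2&2&2&2&2&2\\
g_0 &1&2&1&2&4&2&2&2\\
g_1 &2&1&1&2&4&2&2&2\\
g_2 &1&2&2&1&4&2&2&2\\
g_3 &2&2&2&2&4&2&2&0
\end{array}\]
For $i=1,2$, let $c_i$ be the count of $a_i^+$ minus that of $a_i^-$. Then
$\Pr(g_i)/\Pr(g_0)=2^{c_i}$, so the formula $\Pr(g_i)=\Pr(g_0)$ tests whether
$c_i=0$. Let $\mathit{alive}$ be $\Pr(g_3)>0$. It holds exactly when
$\mathit{end}$ has not yet been observed.

We reduce from the halting problem for deterministic two-counter machines
started with both counters at zero (Minsky, 1967). Number the instructions
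$1,\dots,k$, where 1 is initial and $k$ halts. An instruction $q<k$, together
with the results of the two zero tests, determines the next instruction $q'$
and a letter $u\in\{a_1^\pm,a_2^\pm,\mathit{skip}\}$ that records the change in
the counters. We encode this step by the word $\#e^qu$.

Let $\mathit{at}_q$ say that the next $q+2$ observations are $\#$, then $q$
copies of $e$, then something other than $e$. These formulas are mutually
exclusive. Let $\alpha$ say that $c_1=c_2=0$ and $\mathit{at}_1$ holds, and let
$\gamma$ be $\mathit{at}_k$. Let $\beta$ be the conjunction, over $q<k$ and the
four possible results $\delta$ of the tests, of
\[\mathit{at}_q\land\delta\ \Rightarrow\ \Next^{q+2}(u\land\mathit{at}_{q'}).\]
Suppose that $\alpha$ holds at some time. By induction, as long as $\beta$
holds and the machine has not halted, the following observations spell out its
computation, and $c_1,c_2$ equal its counters at the start of each step. The
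letter $\#$ occurs only at the start of a step. So $\gamma$ can be reached in
this way only if the machine halts.

(a) If the machine does not halt, then
$\Diamond(\alpha\land(\beta\until\gamma))$ is false on every run. Suppose that
it halts. The symmetric walk $(c_1,c_2)$ almost surely returns to the origin
infinitely often. At each return there is a fixed positive probability that the
next observations are the encoded computation followed by
$\#e^k\mathit{end}$. So the formula has probability 1.

(b) Take
$\phi=\alpha\land\Box(\mathit{alive}\Rightarrow\beta)\land
\Diamond(\mathit{alive}\land\gamma)$.
If the machine halts, $\phi$ holds on every run that begins with the word just
described, so $\PP(\phi)>0$. If it does not halt, the first two conjuncts force
the observations to spell out the infinite computation, which contains no
$\mathit{end}$. Then $\gamma$ never holds, so $\PP(\phi)=0$.
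\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{1pt}}

\item Baker, A. (1975). \emph{Transcendental Number Theory}. Cambridge
University Press.

\item Berk, R. H. (1966). Limiting behavior of posterior distributions when the
model is incorrect. \emph{Annals of Mathematical Statistics}, 37, 51--58.

\item Bilu, Y., Luca, F., Nieuwveld, J., Ouaknine, J., Purser, D., \& Worrell,
J. (2022). Skolem meets Schanuel. In \emph{Proc.\ MFCS 2022}.

\item Bordais, B., \& Raskin, J.-F. (2026). Multi-environment MDPs with prior
and universal semantics. arXiv:2602.10938.

\item Chistikov, D., Kiefer, S., Murawski, A. S., \& Purser, D. (2020). The
big-O problem for labelled Markov chains and weighted automata. In
\emph{Proc.\ CONCUR 2020}.

\item Chung, K. L., \& Fuchs, W. H. J. (1951). On the distribution of values of
sums of random variables. \emph{Memoirs of the American Mathematical Society},
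6.

\item Darwin, O., \& Kiefer, S. (2022). On the sequential probability ratio
test in hidden Markov models. arXiv:2207.14088.

\item Esseen, C.-G. (1968). On the concentration function of a sum of
independent random variables. \emph{Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und verwandte Gebiete}, 9, 290--308.

\item Evertse, J.-H., \& Gy\H{o}ry, K. (2015). \emph{Unit Equations in
Diophantine Number Theory}. Cambridge University Press.

\item Fijalkow, N., Ghosh, A., Kniazev, R., P\'erez, G. A., \& Vandenhove, P.
(2026). Approximating the reachability value of posterior-deterministic POMDPs.
arXiv:2602.07473.

\item Halpern, J. Y., \& Fagin, R. (1992). Two views of belief: belief as
generalized probability and belief as evidence. \emph{Artificial Intelligence},
54, 275--317.

\item Halpern, J. Y., \& Pucella, R. (2006). A logic for reasoning about
evidence. \emph{Journal of Artificial Intelligence Research}, 26, 1--34.

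\item Hewitt, E., \& Savage, L. J. (1955). Symmetric measures on Cartesian
products. \emph{Transactions of the American Mathematical Society}, 80,
470--501.

\item It\^o, K., \& McKean, H. P. (1960). Potentials and the random walk.
\emph{Illinois Journal of Mathematics}, 4, 119--132.

\item Karimov, T., Luca, F., Nieuwveld, J., Ouaknine, J., \& Worrell, J.
(2025). The decidability of Presburger arithmetic expanded with powers. In
\emph{Proc.\ SODA 2025}.

\item Kochen, S., \& Stone, C. (1964). A note on the Borel--Cantelli lemma.
\emph{Illinois Journal of Mathematics}, 8, 248--251.

\item Macintyre, A., \& Wilkie, A. J. (1996). On the decidability of the real
exponential field. In \emph{Kreiseliana}, pp.\ 441--467. A K Peters.

\item Minsky, M. L. (1967). \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall.

\item Ouaknine, J., \& Worrell, J. (2014). Positivity problems for low-order
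linear recurrence sequences. In \emph{Proc.\ SODA 2014}.

\item P\'olya, G. (1921). \"Uber eine Aufgabe der Wahrscheinlichkeitsrechnung
betreffend die Irrfahrt im Stra{\ss}ennetz. \emph{Mathematische Annalen}, 84,
149--160.

\item Shafer, G. (1982). Belief functions and parametric models. \emph{Journal
of the Royal Statistical Society, Series B}, 44, 322--352.

\item Spitzer, F. (1976). \emph{Principles of Random Walk} (2nd edition).
Springer.

\item Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and
Geometry} (2nd edition). University of California Press.

\item van der Meyden, R., \& Patra, M. K. (2015). Undecidable cases of model
checking probabilistic temporal-epistemic logic. arXiv:1511.03003.

\item Wilkie, A. J. (1996). Model completeness results for expansions of the
ordered field of real numbers by restricted Pfaffian functions and the
exponential function. \emph{Journal of the American Mathematical Society}, 9,
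1051--1094.

\end{list}

\end{document}
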